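# Estimation of prediction error from K weighted fits: attainable orders of bias

Claude

*Autonomous unpublished manuscript*

**Abstract** Bias-corrected K-fold cross-validation spends about K fits to remove the term of order $1/N$ from the bias. We ask how many terms a fixed number K of fits can remove for a smooth M-estimator. Among linear combinations of the observed losses with coefficients of order $1/N$, the best order of the bias is $N^{-2K}$ if observations may be weighted, and $N^{-K-1}$ if they may only be deleted. The order $N^{-2K}$ is attained by a rule with the asymptotic variance of ordinary cross-validation, and also by a convex combination of losses. When each refit gives up a fixed fraction of the effective sample size, the lower bounds extend to the error of nonlinear and adaptive procedures that see only losses, in a family of problems with negligible sampling noise.

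**Keywords** Bias correction · Cross-validation · Hermite interpolation · Lower bound · Prediction error

## 1 Introduction

The cost of cross-validation is mainly the number of times that the model is fitted. With N observations and a fixed number K of folds, its bias in a regular model is of order $1/N$. Burman (1989) removed this term by an additive correction. Yanagihara et al. (2006, 2013) corrected leave-one-out cross-validation by leaving a small weight on the validation point. Fushiki (2011) gave two corrections for K folds. One mixes cross-validation with the training error, and the other down-weights the validation fold instead of deleting it. Both have bias $o(1/N)$. He suggested a correction of higher order, and observed that a trade-off between bias and computation remains.

Higher orders are known at a higher cost. Yanagihara and Fujisawa (2012) reached order $2k$ by combining the leave-one-out to leave-$k$-out criteria, which involve on the order of $N^k$ fits. Extrapolation over sample sizes goes back to the generalized jackknife (Schucany et al. 1971), and Jiao and Han (2020) studied it under a bound on the coefficients. Recent work on cross-validation treats the leading bias for nonsmooth classifiers (Huang 2026), high dimensions (Zou et al. 2026) and limits for arbitrary algorithms (Luo and Barber 2024; Nachum et al. 2026). We know of no result that gives the best order of bias for a given number of fits.

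We determine this order for smooth M-estimators and linear rules with coefficients of order $1/N$, a class that contains the K-fold estimates above. Fushiki's two devices, which agree to first order, turn out to have different limits. Each additional subsample fit removes one more term of the bias, whereas each additional weighted fit removes two. For instance, five weighted fits give bias $O(N^{-10})$, and no rule of the class does better with five fits.

Section 2 defines the class of rules, and Sect. 3 states the constructions and lower bounds. Explicit rules are given in Sect. 4, and limitations are discussed in Sect. 5. The Appendix contains the proofs.

## 2 Problem formulation

Let $z_1,\ldots,z_N$ be independent observations from $F$, and let $z_0$ be an independent future observation. A *weight vector* is $w\in[0,\infty)^N$ with $\sum_i w_i=N$. We always put $w_0=0$. The corresponding *fit* is a measurable minimizer

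$$\hat\theta(w)\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{i=1}^N w_i\Psi(z_i;\theta).$$

It is a *subsample fit* if all nonzero weights are equal. With $\mathbf 1=(1,\ldots,1)$, the prediction error is

$$s_N=\int\Psi(z;\hat\theta(\mathbf 1))\,\mathrm dF(z).$$

We write

$$q_j(w)=\frac1N\sum_{i=1}^N w_i^j,\qquad q(w)=(q_2(w),q_3(w),\ldots).$$

The effective sample size of the fit is $N/q_2(w)$. It equals N only when $w=\mathbf 1$.

A *rule with K fits* is an estimate

$$\hat s=\sum_{k=1}^K\sum_{i=1}^N v_{ik}\Psi(z_i;\hat\theta(w_k)), \tag{1}$$

where the weight vectors $w_k=(w_{ik})_i$ and the real coefficients $v_{ik}$ are nonrandom. They may depend on N, but not on $\Psi$ or $F$. A random permutation of the observations does not change the bias $\mathrm E(\hat s-s_N)$. The rule is *balanced* if $\sum_k v_{ik}=1/N$ for every $i$.

Ordinary cross-validation $\mathrm{CV}_{N,K}$ and Fushiki's down-weighted estimate $\mathrm{CV}^{\mathrm E}_{N,K}$ are balanced rules with K fits. His mixture $\mathrm{CV}^{\mathrm M}_{N,K}$ and Burman's estimate use $K+1$ fits. All four have coefficients $O(1/N)$, and hence satisfy

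$$N\sum_{i,k}v_{ik}^2\le V \tag{2}$$

with a constant V.

For nonnegative coefficients, (2) is necessary for a variance of order $1/N$. Indeed, for $\Psi(z;\theta)=z+\theta^2$ and standard normal data, the variance of (1) is $\sum_i(\sum_kv_{ik})^2\ge\sum_{i,k}v_{ik}^2$.

## 3 Bias correction with K fits

Give the variable $q_j$ the degree $j-1$. For a polynomial $f(q_2,q_3,\ldots)$, define

$$\mathcal Lf(q,\omega)=f(q)+\sum_{j\ge2}j(\omega^{j-1}-q_j)\frac{\partial f}{\partial q_j}(q).$$

Under the smoothness and moment conditions (C.1)–(C.3) of the Appendix, and for bounded weights, we show that

$$\mathrm E\,\Psi(z_i;\hat\theta(w))=\sum_{d=0}^rN^{-d}\mathcal Lf_d(q(w),w_i)+O(N^{-r-1}),\qquad 0\le i\le N. \tag{3}$$

Here $f_d$ is an unknown homogeneous polynomial of degree $d$. The case $i=0$, $w=\mathbf 1$ is $\mathrm E(s_N)$.

The form of $\mathcal L$ reflects the fact that the same loss is used for fitting and for evaluation. By (3), a fit with several distinct weights reveals both the value and the gradient of the unknown polynomial at $q(w)$. We place the K fits on a suitable curve and use Hermite interpolation along it.

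**Theorem 1** *Fix $K\ge1$. For all large N there are rules with K fits, with bounded weights and $\max|v_{ik}|=O(1/N)$, of each of the following kinds. The bias bounds hold in every problem that satisfies* (C.1)–(C.3).

1. *A balanced rule with bias $O(N^{-2K})$. If $K\ge2$ and $\epsilon>0$ is given, all its fits can have effective sample size at least $(1-\epsilon)N$.*
2. *A rule with $v_{ik}\ge0$, $\sum_{i,k} v_{ik}=1$ and bias $O(N^{-2K})$.*
3. *A balanced rule of subsample fits with bias $O(N^{-K-1})$.*

*The rules in 1 and 3 satisfy*

$$\mathrm E\Big|\hat s-\frac1N\sum_{i=1}^N\Psi(z_i;\theta_0)\Big|=O(N^{-1}), \tag{4}$$

*where $\theta_0$ is the limit of the fits.*

Ordinary K-fold cross-validation also satisfies (4), so these two rules have the same limiting distribution as $\mathrm{CV}_{N,K}$.

For the lower bounds we use two-dimensional problems. Let $F_0$ have independent coordinates, the first standard normal and the second a centered standard exponential. Put $D=3K+1$ and, for $h\in\mathbb R^D$,

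$$\Phi_h(\theta)=\|\theta\|^2+\|\theta\|^{4K}+\sum_{j=0}^{2K}h_j\theta_1^{2j}+\sum_{j=0}^{K-1}h_{2K+1+j}\theta_1^{2j}\theta_2^3,$$

$$\Psi_h(z;\theta)=-\Phi_h(\theta)-\nabla\Phi_h(\theta)^T(z-\theta).$$

The Hessian of the first two terms of $\Phi_h$ is at least $(2+\|\theta\|^{4K-2})I$. The Hessian of the rest has norm at most $C_K\|h\|_\infty(1+\|\theta\|^{4K-2})$. Hence there is $\kappa>0$ such that $\nabla^2\Phi_h\succeq I$ for all $h\in\mathcal H=[-\kappa,\kappa]^D$.

Up to a function of $z$, $\Psi_h$ is then a Bregman loss, and its fit is the weighted mean $N^{-1}\sum_iw_iz_i$ (see Savage 1971). Every problem $(\Psi_h,F_0)$ with $h\in\mathcal H$ satisfies (C.1)–(C.3).

**Theorem 2** *There is $c_K>0$ such that, for all N and all $V\ge1$, every rule with K fits that satisfies* (2) *has*

$$\max_{h\in\mathcal H}|\mathrm E_h(\hat s-s_N)|\ge c_K(VN)^{-2K}.$$

*If all fits are subsample fits, the right side can be replaced by $c_KV^{-K}N^{-K-1}$.*

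No bound on the weights is assumed here. The bias is affine in $h$, so the maximum is attained at a vertex of $\mathcal H$. For any sequence of rules, one fixed problem therefore exhibits the bound for infinitely many N.

Thus all orders in Theorem 1 are optimal under (2). In particular, $N^{-2K}$ is the best order among all convex combinations of losses from K fits that have variance $O(1/N)$ in regular problems.

The next theorem removes linearity. In a single problem, sampling noise of order $N^{-1/2}$ hides the bias, so we average many independent problems. Let $\mathcal M_N$ consist of the losses

$$\Psi(z;\theta)=\sum_{a=1}^J\gamma_a\Psi_{h^a}(z^a;\theta^a),$$

where $J$ is arbitrary, the blocks $z^a$ are independent with law $F_0$, $h^a\in\mathcal H$, and

$$\gamma_a>0,\qquad\sum_a\gamma_a\le2,\qquad\sum_a\gamma_a^2\le N^{-6K}.$$

A *procedure with K fits* chooses K weight vectors, one at a time, from a finite set $\mathcal W$ of any size. After each choice it sees the N losses of that fit. Its choices and its output $\hat s$ may be any measurable functions of the losses seen so far and of independent random numbers.

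**Theorem 3** *Let $0<\eta\le1$, and suppose that every $w\in\mathcal W$ other than $\mathbf 1$ has $q_2(w)\ge1+\eta$. For every procedure with K fits there is a problem in $\mathcal M_N$ in which*

$$\Pr\{|\hat s-s_N|\ge c_K(\eta/N)^{2K}\}\ge\tfrac14,$$

*where $c_K>0$ depends only on K. If $\mathcal W$ contains only subsample fits, the threshold can be replaced by $c_K\eta^KN^{-K-1}$.*

*Conversely, the bias bounds of Theorem 1 hold for the root mean squared errors of its rules, uniformly over $\mathcal M_N$.*

The rules of Theorem 1 satisfy the hypothesis with a fixed $\eta$. In this setting, nonlinearity, randomization and adaptive choice of weights do not improve the order.

The restrictions on V and $\eta$ cannot simply be omitted.

**Theorem 4** *For fixed $K\ge2$ and all large N, there is a rule with K fits, bounded weights and $\sum_{i,k}|v_{ik}|=O(N)$ whose bias is $O(N^{1-3K})$ under* (C.1)–(C.3). *Its root mean squared error is $O(N^{1-3K})$ uniformly over $\mathcal M_N$.*

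Every proper subsample has $q_2\ge1+1/N$. By Theorem 3, every procedure with K subsample fits therefore has a worst-case error on $\mathcal M_N$ of order at least $N^{-2K-1}$. For $K\ge3$, Theorem 4 shows that weighting remains strictly better than deletion when both restrictions are removed.

## 4 Examples

By (3), a rule with bounded weights and $\sum|v_{ik}|=O(1)$ has bias $O(N^{-r-1})$ if

$$\sum_{i,k}v_{ik}\mathcal Lf(q(w_k),w_{ik})=\mathcal Lf(\mathbf 1,0) \tag{5}$$

for all $f$ of degree at most $r$.

*Example 1* (One fit) Fit the model to $\lfloor N/3\rfloor$ observations, and average its loss over all N observations. Equation (5) holds for $f=1$. For $f=q_2$ we have $\mathcal Lf=2\omega-q_2$, so the left side is $2-q_2=-1+O(1/N)$ and the right side is $-1$. The bias is therefore $O(N^{-2})$.

*Example 2* (Two fits) Split the data into six equal folds. Fit A gives the folds the weights $0,0,1,1,2,2$, and fit B gives them $0,0,0,1,2,3$. Both can be computed by repeating observations. Let $A_\omega$ and $B_\omega$ be the mean losses, under the respective fit, of the observations with weight $\omega$. Put

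$$\hat s=\frac{34A_0-116A_1-398A_2+7B_0+109B_1+157B_2+219B_3}{12}.$$

The values of $(q_2,q_3,q_4)$ are $(5/3,3,17/3)$ for A and $(7/3,6,49/3)$ for B. Table 1 verifies (5) for all monomials of degree at most three, so the bias is $O(N^{-4})$. The rule can be balanced by crossing the two weightings, as in the proof of Theorem 1.

**Table 1** Contributions of the two fits to the left side of (5)

| $f$ | $\mathcal Lf$ | A | B | $\mathcal Lf(\mathbf 1,0)$ |
|---|---|---|---|---|
| $1$ | $1$ | $-40$ | $41$ | $1$ |
| $q_2$ | $2\omega-q_2$ | $-256/3$ | $253/3$ | $-1$ |
| $q_2^2$ | $4\omega q_2-3q_2^2$ | $-520/3$ | $511/3$ | $-3$ |
| $q_3$ | $3\omega^2-2q_3$ | $-187$ | $185$ | $-2$ |
| $q_2^3$ | $6\omega q_2^2-5q_2^3$ | $-9200/27$ | $9065/27$ | $-5$ |
| $q_2q_3$ | $2\omega q_3+3\omega^2q_2-4q_2q_3$ | $-1103/3$ | $1091/3$ | $-4$ |
| $q_4$ | $4\omega^3-3q_4$ | $-420$ | $417$ | $-3$ |

*Example 3* (Exponential loss) Let $F$ be standard normal and $\Psi(z;\theta)=e^z-e^\theta(1+z-\theta)$. The fit is the weighted mean, and Gaussian integration gives

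$$\mathrm E\,\Psi(z_i;\hat\theta(w))=e^{1/2}-e^{q_2/(2N)}\Big(1+\frac{w_i-q_2}N\Big).$$

Expansion of this formula gives Table 2.

**Table 2** Leading term of the bias in Example 3

| Estimate | Fits | Bias |
|---|---|---|
| $\mathrm{CV}_{N,10}$ | 10 | $1/(18N)$ |
| $\mathrm{CV}^{\mathrm M}_{N,10}$ | 11 | $13/(228N^2)$ |
| Example 1 | 1 | $3/(2N^2)$ |
| Example 2 | 2 | $5/(243N^4)$ |

## 5 Discussion

The order $2K$ is the counterpart of the degree $2K-1$ of Gaussian quadrature. The lower bound adapts the classical argument that a quadrature formula cannot detect the square of its node polynomial (Davis and Rabinowitz 1984).

The same argument explains why K-fold corrections stop early. With equal folds, the K fits of $\mathrm{CV}^{\mathrm E}_{N,K}$ share one value $x>1$ of $q_2$. None of their expected losses detects $f=(q_2-x)^2$, although the prediction error does. Hence no linear combination of these losses has bias $o(N^{-2})$ throughout $\mathcal H$. A higher order requires fits with different effective sample sizes.

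The results concern fixed K and smooth losses. The coefficients can be large, as in Example 2, and so can the constant in (4). We do not claim a smaller mean squared error in a single problem of moderate size. The convex rule of Theorem 1 uses small effective sample sizes and need not satisfy (4). The lower bounds do not cover methods that use derivatives of the loss.

We have not determined the best order when the coefficients are unrestricted. For $\eta=1/N$, Theorem 3 and the construction for Theorem 4 place its exponent between $3K-1$ and $4K$.

## Appendix: Proofs

The regularity conditions are as follows.

(C.1) The set $\Theta\subset\mathbb R^p$ contains a closed ball $B$ centered at $\theta_0$ on which $\Psi(z;\cdot)$ is infinitely differentiable. For every multi-index $\alpha$, including $\alpha=0$, the variable $\sup_{\theta\in B}|\partial^\alpha\Psi(z_0;\theta)|$ has moments of all orders.

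(C.2) The expected gradient of $\Psi(z_0;\cdot)$ at $\theta_0$ is zero, and the expected Hessian is positive definite.

(C.3) For all $L,\epsilon,a>0$, uniformly over weight vectors with entries at most $L$,

$$\Pr(\|\hat\theta(w)-\theta_0\|>\epsilon)=O(N^{-a}),\qquad\max_{0\le i\le N}\mathrm E\,\Psi(z_i;\hat\theta(w))^2=O(1).$$

For example, (C.3) holds if $\Theta$ is compact, $\Psi$ is continuous in $\theta$, the expected loss has the unique minimizer $\theta_0$, and $\sup_\Theta|\Psi(z_0;\theta)|$ has all moments. This follows from finite bracketing and Rosenthal's inequality. For $(\Psi_h,F_0)$ it holds because the fit is a weighted mean and the loss is a polynomial.

**Lemma 1** *Let $\xi_0,\ldots,\xi_N$ be i.i.d. centered random vectors with all moments, let $\bar\xi=N^{-1}\sum_iw_i\xi_i$, and let $\Pi$ be a polynomial. Then $\mathrm E\,\Pi(\bar\xi)=f(q(w))$, where $f=\sum_dN^{-d}f_d$ is a finite sum and each $f_d$ is homogeneous of degree $d$ and independent of N and $w$. Moreover, for $0\le i\le N$,*

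$$\mathrm E\{\Pi(\bar\xi)+\nabla\Pi(\bar\xi)^T(\xi_i-\bar\xi)\}=\mathcal Lf(q(w),w_i).$$

*Proof* The cumulants of order $j$ of $\sum_la_l\xi_l$ are those of $\xi_0$ multiplied by $p_j=\sum_la_l^j$. Since the mean is zero, $\mathrm E\,\Pi(\sum_la_l\xi_l)$ is a fixed polynomial in $p_2,p_3,\ldots$. At $a=w/N$ we have $p_j=N^{1-j}q_j$, which gives the first claim.

For the second, take $a=(1-s)w/N+se_i$, where $e_i$ is the $i$th unit vector. Differentiate at $s=0$, where $\mathrm dp_j/\mathrm ds=jN^{1-j}(w_i^{j-1}-q_j)$. ∎

**Lemma 2** *Under* (C.1)–(C.3), *expansion* (3) *holds for every $r$, uniformly in $i$ and in weights bounded by a constant. Every balanced rule with fixed K, bounded weights and coefficients $O(1/N)$ satisfies* (4).

*Proof* We use the usual reduction to a smooth function of means (Bhattacharya and Ghosh 1978). Take $\theta_0=0$ and $R=3r+3$. Let $\xi_i$ be the centered vector of the derivatives $\partial^\alpha\Psi(z_i;0)$, $|\alpha|\le R$. Let $M_i$ be one plus the largest absolute value on $B$ of the derivatives of $\Psi(z_i;\cdot)$ of orders $0,\ldots,R+1$. Define

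$$T(u,\theta)=\sum_{|\alpha|\le R}\{\mathrm E\,\partial^\alpha\Psi(z_0;0)+u_\alpha\}\frac{\theta^\alpha}{\alpha!}.$$

Then $T(\xi_i,\cdot)$ and $T(\bar\xi,\cdot)$ are the Taylor polynomials of the $i$th loss and of the weighted mean loss.

By (C.2), $T(u,\cdot)$ is uniformly strongly convex for $\|u\|,\|\theta\|\le\epsilon$ if $\epsilon$ is small. The implicit function theorem gives a smooth stationary point $\vartheta(u)$ near $u=0$, with $\vartheta(0)=0$. Put $\Gamma(u)=T(u,\vartheta(u))$. Since $\vartheta(u)$ is stationary and $T$ is affine in its first argument,

$$T(\xi,\vartheta(u))=\Gamma(u)+\nabla\Gamma(u)^T(\xi-u). \tag{6}$$

Write $\hat\theta=\hat\theta(w)$, and let $\mathcal E$ be the event

$$\|\hat\theta\|\le\epsilon,\qquad\|\bar\xi\|\le N^{-1/3},\qquad N^{-1}\sum_iw_iM_i\le \mathrm EM_0+1.$$

By (C.3) and Rosenthal's inequality, $\Pr(\mathcal E^c)=O(N^{-a})$ for every $a$.

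On $\mathcal E$ the fit is a stationary point of the weighted loss, so $\|\nabla_\theta T(\bar\xi,\hat\theta)\|\le C\|\hat\theta\|^R$. Strong convexity gives $\|\hat\theta-\vartheta(\bar\xi)\|\le C'\|\hat\theta\|^R$. Decrease $\epsilon$ so that $C'\epsilon^{R-1}\le1/2$. Then

$$\|\hat\theta\|\le2\|\vartheta(\bar\xi)\|=O(\|\bar\xi\|),\qquad\|\hat\theta-\vartheta(\bar\xi)\|=O(N^{-R/3}).$$

Let $\Pi$ be the Taylor polynomial of $\Gamma$ of degree $R$. By (6), on $\mathcal E$,

$$\Psi(z_i;\hat\theta)=\Pi(\bar\xi)+\nabla\Pi(\bar\xi)^T(\xi_i-\bar\xi)+O(M_iN^{-r-1}).$$

The loss and the polynomial expression have bounded second moments. Their expectations over $\mathcal E^c$ are therefore negligible by the Cauchy–Schwarz inequality. Lemma 1 now gives (3), because its terms with $d>r$ are $O(N^{-r-1})$ for bounded weights.

For (4), on $\mathcal E$ we have

$$\Big|\sum_iv_{ik}\{\Psi(z_i;\hat\theta)-\Psi(z_i;0)\}\Big|\le C\|\bar\xi\|\,\Big\|\sum_iv_{ik}\nabla\Psi(z_i;0)\Big\|+C\|\bar\xi\|^2\sum_i|v_{ik}|M_i.$$

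Both norms on the right are $O(N^{-1/2})$ in $L^4$, so its expectation is $O(1/N)$. The event $\mathcal E^c$ is negligible as before. Summing over $k$ and using balance gives (4). ∎

### Proof of Theorem 1

We verify (5). For $K=1$, parts 1 and 3 are given by Example 1.

*Reduction to interpolation.* Let $Q_1=1$, and let $Q_2,\ldots,Q_{2K}$ be polynomials in $t$ with

$$\deg Q_j\le j-1,\qquad Q_j(0)=1,\qquad Q_j'(0)=j.$$

If $f$ has degree at most $2K-1$, so has $g(t)=f(Q_2(t),\ldots,Q_{2K}(t))$. Also $\mathcal Lf(\mathbf 1,0)=g(0)-g'(0)$. For distinct $t_1,\ldots,t_K>0$, Hermite interpolation gives numbers $a_k,b_k$ such that

$$g(0)-g'(0)=\sum_k\{a_kg(t_k)+b_kg'(t_k)\}\qquad(\deg g\le2K-1). \tag{7}$$

Suppose that, for $j=1,\ldots,2K$,

$$q_j(w_k)=Q_j(t_k),\qquad\sum_iv_{ik}w_{ik}^{j-1}=a_kQ_j(t_k)+\frac{b_k}jQ_j'(t_k). \tag{8}$$

By the definition of $\mathcal L$, fit $k$ then contributes $a_kg(t_k)+b_kg'(t_k)$ to the left side of (5). Thus (5) holds with $r=2K-1$.

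To obtain (8), it suffices to find for each $k$ at least $2K$ distinct levels $\omega_l>0$, proportions $\pi_l>0$ with sum at most one, and numbers $\mu_l$, such that

$$\sum_l\pi_l\omega_l^j=Q_j(t_k),\qquad\sum_l\mu_l\omega_l^{j-1}=a_kQ_j(t_k)+\frac{b_k}jQ_j'(t_k) \tag{9}$$

for $j=1,\ldots,2K$. Indeed, assign $n_l=N\pi_l+O(1)$ observations to level $l$, and give any remaining ones weight and coefficient zero. The matrix $(j\pi_l\omega_l^{j-1})_{j,l}$ has rank $2K$. By the implicit function theorem, an $o(1)$ change of the levels restores the first equations with $n_l/N$ in place of $\pi_l$. An $o(1)$ change of the $\mu_l$ then restores the second equations. Finally, divide $\mu_l$ equally among the observations of level $l$.

Call $(m_0,\ldots,m_n)$ *representable* if it is the vector of moments of a positive measure with finitely many, and at least $n+1$, atoms in $(0,\infty)$. By the Vandermonde determinant, all nearby vectors are representable on the same atoms. For the same reason, any finite set of further positive atoms can be added without changing the moments.

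*Part 1.* If $(m_0,\ldots,m_n)$ is representable, so is $(m_0,\ldots,m_{n+1})$ for every sufficiently large $m_{n+1}$. To see this, add the mass $s^{-n-1/2}$ at a large point $s$, and change $n+1$ old masses by $O(s^{-1/2})$ to restore $m_0,\ldots,m_n$. The next moment is continuous in $s$ and equals $s^{1/2}+O(1)$.

Choose distinct $t_k\in(0,\epsilon/2)$, and put

$$Q_2(t)=1+2t,\qquad Q_j(t)=1+jt+c_jt^2\quad(j\ge3). \tag{10}$$

The vector $(1,1,1+2t_k)$ is representable, by mixing two different two-point laws on $(0,\infty)$ with mean 1 and variance $2t_k$. Choose $c_3,\ldots,c_{2K}$ successively so large that $(1,Q_1(t_k),\ldots,Q_{2K}(t_k))$ is representable for every $k$. This solves the first equations in (9), with $\sum_l\pi_l=1$. The second equations form a Vandermonde system of full row rank. The effective sample sizes are $N/(1+2t_k)\ge(1-\epsilon)N$.

It remains to balance the rule when $K\ge2$. Write $\pi_{kl}$ and $\mu_{kl}$ for the numbers belonging to fit $k$. Split the sample into cells $c=(l_1,\ldots,l_K)$ of sizes $n_c=N\prod_k\pi_{kl_k}+O(1)$, and give cell $c$ the level $l_k$ in fit $k$. We need cell totals $u_k(c)$ of the coefficients such that

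$$\sum_ku_k(c)=\frac{n_c}N,\qquad\sum_{c:\,l_k=l}u_k(c)=\mu_{kl}.$$

A linear relation among the left sides has multipliers satisfying $\alpha(c)+\beta_k(l_k)=0$ for all $k$ and $c$. Since all combinations of levels occur and $K\ge2$, $\alpha$ is constant. The only condition for solvability is therefore $\sum_{k,l}\mu_{kl}=1$, which is (5) for $f=1$.

The matrix of this system does not depend on N, so there are bounded solutions. Give each observation of cell $c$ the coefficient $u_k(c)/n_c$ in fit $k$.

*Part 2.* Let $e_j=4^j/(j+1)$ be the moments of the uniform law on $(0,4)$. Take

$$Q_2(t)=1+2t,\qquad Q_j(t)=1+jt+e_{j-1}t^{j-1}\quad(j\ge3),\qquad t_k=\tau^k.$$

Let $\ell_k$ be the Lagrange basis polynomials for these nodes, and put $\sigma_k=\sum_{l\ne k}1/t_l$. Apply (7) to $(t-t_k)\ell_k^2$ and to $\{1-2\ell_k'(t_k)(t-t_k)\}\ell_k^2$. This gives

$$b_k=-\ell_k(0)^2\{(1+2\sigma_k)t_k+1\},$$

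$$a_k=\ell_k(0)^2\big[(1+2\sigma_k)\{1+2t_k\ell_k'(t_k)\}+2\ell_k'(t_k)\big].$$

As $\tau\to\infty$, we have $\sigma_k\to0$ and $t_k\ell_k'(t_k)=\sum_{l\ne k}t_k/(t_k-t_l)\to k-1$. Hence $a_k>0$ for large $\tau$, and $b_k/(a_kt_k)\to-1/(2k-1)$. For $0\le j\le2K-1$ it follows that

$$\frac{Q_{j+1}(t_k)}{t_k^j}\to e_j,\qquad\frac{a_kQ_{j+1}(t_k)+b_kQ_{j+1}'(t_k)/(j+1)}{a_kt_k^j}\to e_j\Big\{1-\frac j{(j+1)(2k-1)}\Big\}.$$

The second limit is $\mathrm E(XY)^j$ for independent $X$ and $Y$. Here $X$ is uniform on $(0,4)$, while $Y$ is uniform on $(0,1)$ with probability $1/(2k-1)$ and equals 1 otherwise.

Both limiting vectors are thus moments of densities on $(0,4)$. Gaussian quadrature with $2K$ nodes shows that they are representable, and we may use a common set of atoms $s_l$. For a large fixed $\tau$, the two vectors on the left also have positive masses $\nu_l$ and $\nu_l'$ on these atoms. Then

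$$\omega_l=t_ks_l,\qquad\pi_l=\frac{\nu_l}{t_ks_l},\qquad\mu_l=a_k\nu_l'>0$$

solve (9), and $\sum_l\pi_l=O(1/\tau)<1$. The adjustment for finite N preserves positivity. The coefficients sum to one by (5) for $f=1$.

*Part 3.* For a subsample of size $n$, put $x=N/n$, so that $q_j=x^{j-1}$. Let $f$ be a monomial of degree $d$ with $l$ factors. Then $\mathcal Lf$ equals $x^d$ inside the subsample and $(1-d-l)x^d$ outside it.

Take K subsamples whose ratios $x_k$ converge to distinct limits in $(1,\infty)$. Let $\alpha_k$ and $\beta_k$ be the total coefficients inside and outside subsample $k$. Equation (5) holds with $r=K$ if

$$\sum_k(\alpha_k+\beta_k)=1,\qquad\sum_k(\beta_k-\alpha_k)x_k=1,$$

$$\sum_k\alpha_kx_k^d=0,\qquad\sum_k\beta_kx_k^d=1\qquad(2\le d\le K).$$

This square system is nonsingular for all distinct positive $x_k$. In the homogeneous system, the last equations give $\alpha=a\gamma$ and $\beta=b\gamma$, where $\gamma$ spans the kernel of $(x_k^d)_{2\le d\le K}$. By Descartes' rule of signs, a nonzero polynomial with at most K terms has fewer than K positive zeros. Hence $\sum_k\gamma_k\ne0$ and $\sum_k\gamma_kx_k\ne0$, so $a+b=b-a=0$.

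The solutions therefore remain bounded. Balance is obtained as in part 1, with two levels for each fit. Finally, (4) follows from Lemma 2. ∎

### Proofs of the lower bounds

Fix weight vectors $w_1,\ldots,w_K$, and put $x_k=q_2(w_k)$ and $y_k=x_k-1$. Let $\Delta_{ik}$ and $\Delta_0$ be the changes in $\mathrm E\,\Psi_h(z_i;\hat\theta(w_k))$ and $\mathrm E_h(s_N)$ when $h$ is replaced by $h+h^*$. They do not depend on $h$.

**Lemma 3** *There are $c>0$ and $C\ge1$, depending only on K, with the following property. Let $0<\eta\le1$. Put $\delta=c(\eta/N)^{2K}$, or $\delta=c\eta^KN^{-K-1}$ if all fits are subsample fits. There is $h^*$ with $\|h^*\|_\infty\le\kappa/(10D)$ such that*

$$|\Delta_0|\ge\delta,\qquad\frac1N\sum_i\Delta_{ik}^2\le C\delta^2y_k\,1\{y_k<\eta\}\quad(k=1,\ldots,K).$$

*Proof* The weighted mean $\hat\theta$ satisfies

$$\mathrm E\,\hat\theta_1^{2j}=(2j-1)!!\,\frac{q_2^j}{N^j},\qquad\mathrm E\,\hat\theta_1^{2j}\hat\theta_2^3=2(2j-1)!!\,\frac{q_2^jq_3}{N^{j+2}}.$$

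Let $f$ be a combination of $q_2^j$ ($j\le2K$) and $q_2^jq_3$ ($j\le K-1$), with degree at most $r$ and coefficients bounded by $M$. By Lemma 1 there is $h^*$ with $\|h^*\|_\infty\le\delta MN^r$ such that, exactly,

$$\Delta_{ik}=-\delta\mathcal Lf(q(w_k),w_{ik}),\qquad\Delta_0=-\delta\mathcal Lf(\mathbf 1,0).$$

It remains to choose $f$. Call fit $k$ *near* if $y_k<\eta$ and *far* otherwise, and put

$$P(x)=\prod_{k\text{ far}}\frac{x_k-x}{y_k}.$$

Then $P(1)=1$, and the coefficients of $P$ are at most $(3/\eta)^K$ in absolute value. On $[1,1+\eta]$ we have $0\le P\le1$ and $|P'|\le K/\eta$.

*General weights.* If no fit is near, take $f=P(q_2)^2$. Then $\mathcal Lf$ vanishes for every fit, and $\mathcal Lf(\mathbf 1,0)=1+4\sum_k1/y_k\ge1$.

If some fit is near, take $f=(q_2-1)P(q_2)^2$. Then $\mathcal Lf$ vanishes for the far fits, and $\mathcal Lf(\mathbf 1,0)=-2$. For a near fit,

$$|f(x_k)|\le y_k,\qquad|f'(x_k)|\le1+2K,\qquad\frac1N\sum_i(w_{ik}-x_k)^2=y_k+y_k^2\le2y_k.$$

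Since $\mathcal Lf=f+2(w_{ik}-x_k)f'$, the required bound follows. In both cases we can take $r=2K$ and $M=C_K\eta^{-2K}$.

*Subsample fits.* Take $f=A(q_2)+(q_3-q_2^2)G(q_2)$, with polynomials $A$ and $G$. Since $q_3=q_2^2$ for a subsample, $\mathcal Lf$ equals $A(x)$ inside it and

$$A(x)-2xA'(x)+x^2G(x) \tag{11}$$

outside it. The value of (11) at $x=1$ is $\mathcal Lf(\mathbf 1,0)$.

If no fit is near, put

$$A(x)=P(x)\Big(1+2x\sum_k\frac1{x_k}\Big),\qquad G(x)=\frac{P(x)-A(x)+2xA'(x)}{x^2}.$$

Because $A(0)=P(0)$ and $A'(0)=-P'(0)$, $G$ is a polynomial, of degree at most $K-1$. Now (11) equals $P$. Thus $\mathcal Lf$ vanishes for every fit, and $\mathcal Lf(\mathbf 1,0)=1$.

If some fit is near, put $A=0$ and $G=P$, which has degree at most $K-1$. Again $\mathcal Lf(\mathbf 1,0)=1$, and $\mathcal Lf$ vanishes for the far fits. For a near fit it is zero inside the subsample, and lies in $[0,4]$ on the omitted fraction $1-1/x_k\le y_k$. In both cases we can take $r=K+1$ and $M=C_K\eta^{-K}$.

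A sufficiently small $c$ now gives the bound on $h^*$. ∎

*Proof of Theorem 2* Apply Lemma 3 with $\eta=1/(4KCV)$. By (2) and the Cauchy–Schwarz inequality,

$$\Big|\sum_{i,k}v_{ik}\Delta_{ik}\Big|\le\delta(VKC\eta)^{1/2}=\frac\delta2.$$

The biases at $h=0$ and $h=h^*$ therefore differ by at least $\delta/2$. One of them is at least $\delta/4$ in absolute value. ∎

*Proof of Theorem 3* We begin with the converse. The error of a linear rule on $\mathcal M_N$ is $\sum_a\gamma_a\varepsilon_a$, where the $\varepsilon_a$ are its independent errors in the blocks. These are affine in $h^a$, so bounds at the finitely many vertices of $\mathcal H$ hold uniformly. Therefore

$$\mathrm E(\hat s-s_N)^2\le4\max_a(\mathrm E\varepsilon_a)^2+N^{-6K}\max_a\mathrm E\varepsilon_a^2. \tag{12}$$

For the rules of Theorem 1 we have $\mathrm E\varepsilon_a^2=O(1)$, which proves the claim.

For the lower bound, fix N. For each $\mathbf w\in\mathcal W^K$, Lemma 3 gives a shift $h^*_{\mathbf w}$. By the hypothesis on $\mathcal W$, this shift leaves the expected $N\times K$ matrix of losses of $\mathbf w$ unchanged. It changes $m(h)=\mathrm E_h(s_N)$ by at least $\delta$. We construct problems in which the losses reveal asymptotically nothing about $h$ beyond their expectation.

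Take $J$ blocks of type $h$, each with $\gamma_a=1/J$. Add $NK$ auxiliary blocks of each of $D+1$ fixed affinely independent types in $\mathcal H$, each with $\gamma_a=\gamma$. Choose $\gamma>0$ so small that the problem lies in $\mathcal M_N$ for large $J$, and that the auxiliary contribution to $s_N$ exceeds $\delta/10$ in absolute value with probability at most $1/12$. Denote this problem by $(h,J)$.

Fix $\mathbf w$, and let $L_h$ be the loss matrix of one block of type $h$. It is polynomial in the data of that block and affine in $h$. Let $\mathcal V\subset\mathbb R^{N\times K}$ be the span of the first partial derivatives of $L_h$ with respect to the data, over all data points and all auxiliary types. Every $h$ is an affine combination of these types, so $L_h-\mathrm EL_h\in\mathcal V$ for every $h$.

Let $Y$ be the contribution of the auxiliary blocks to the loss matrix. Choose a basis of $\mathcal V$ among the spanning derivatives. It has at most $NK$ elements, so each can be realized in a separate block. Hence the Jacobian of the polynomial map $Y$ has rank $\dim\mathcal V$ at some point, and therefore almost everywhere. Since $F_0$ has a density, $Y$ has a density on $\mathrm EY+\mathcal V$.

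In problem $(h,J)$ the loss matrix is $\mathrm EL_h+Y+Z_J$. Here $Z_J\in\mathcal V$ is independent of $Y$ and tends to zero in probability as $J\to\infty$. Translation is continuous in $L^1$, so the law of this matrix converges in total variation to that of $\mathrm EL_h+Y$. The limit is the same for $h$ and $h+h^*_{\mathbf w}$.

Suppose that $\Pr(|\hat s-s_N|\ge\delta/5)<1/4$ throughout $\mathcal M_N$. Let $S_h$ be the event $|\hat s-m(h)|\le2\delta/5$. The law of large numbers and the choice of $\gamma$ give

$$\liminf_{J\to\infty}\Pr\nolimits_{h,J}(S_h)\ge\tfrac34-\tfrac1{12}=\tfrac23\qquad(h\in\mathcal H). \tag{13}$$

Let $E_{\mathbf w}$ be the event that the procedure chooses $\mathbf w$. This event, and the output on it, are determined by the loss matrix of $\mathbf w$ and the random numbers. The events $S_h$ and $S_{h+h^*_{\mathbf w}}$ are disjoint. Convergence in total variation thus gives, as $J\to\infty$,

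$$\Pr\nolimits_{h,J}(E_{\mathbf w}\cap S_h)+\Pr\nolimits_{h+h^*_{\mathbf w},J}(E_{\mathbf w}\cap S_{h+h^*_{\mathbf w}})\le\Pr\nolimits_{h,J}(E_{\mathbf w})+o(1).$$

Integrate over $h\in\mathcal H_1=[-\kappa/2,\kappa/2]^D$, and sum over the finite set $\mathcal W^K$. Every shifted cube $\mathcal H_1+h^*_{\mathbf w}$ lies in $\mathcal H$ and contains $\mathcal H_2=\{1-1/(5D)\}\mathcal H_1$. By bounded convergence, Fatou's lemma and (13),

$$\tfrac43\operatorname{vol}(\mathcal H_2)\le\operatorname{vol}(\mathcal H_1).$$

This is impossible, because $\{1-1/(5D)\}^D\ge4/5$. ∎

### Proof of Theorem 4

Construct weights as in part 1 of Theorem 1, with $t_k=k$, with (10) continued up to $j=3K$, and with a fixed large number $m$ of observations. Each fit then has at least $3K$ distinct weights on these observations. Give weight one to the other $N-m$ observations. With $c_2=0$, we obtain $q_j(w_k)=Q_j(t_k)$ for

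$$Q_1=1,\qquad Q_j(t)=1+\frac mN(jt+c_jt^2)\quad(2\le j\le3K).$$

For $g(t)=f(Q_2(t),\ldots,Q_{3K}(t))$, we now have $\mathcal Lf(\mathbf 1,0)=g(0)-(N/m)g'(0)$. Let $a_k,b_k=O(N)$ be the Hermite coefficients of this functional. Solve the second equations in (8), for $j\le3K$, on the $m$ observations. This gives $\sum|v_{ik}|=O(N)$.

Apply (3) with $r=3K-1$. Its remainder contributes $O(N^{1-3K})$ to the bias. The rest of the bias is the error of the Hermite formula for the polynomial $g$ obtained from $f=\sum_{d\le r}N^{-d}f_d$.

This $g$ is a fixed polynomial in the quantities

$$N^{1-j}Q_j(t)=N^{1-j}+mN^{-j}(jt+c_jt^2).$$

Since $c_2=0$, each of them has bounded coefficients as a polynomial in $N^{-3/2}t$. Hence $g$ has bounded degree, and its coefficient of $t^n$ is $O(N^{-3n/2})$. The Hermite formula is exact for $n<2K$ and has error $O(N)$ for each remaining power. The bias is therefore $O(N^{1-3K})$.

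The bound on $\mathcal M_N$ follows from (12) with $\mathrm E\varepsilon_a^2=O(N^2)$. ∎
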